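\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{f_{\mathrm{a}}}
\newcommand{\xae}{\hat{x}^{\mathrm{ae}}}
\newcommand{\wae}{\hat{w}^{\mathrm{ae}}}
\newcommand{\zae}{\hat{z}^{\mathrm{ae}}}

\title{\LARGE\bf Optimal state estimation: A short proof of the\\
turnpike-based performance estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the performance theorem of Schiller,
Grüne, and Müller. For additive disturbances, Lipschitz dynamics, and Lipschitz
costs, it states that a turnpike property makes a trajectory assembled from
truncated estimation problems nearly optimal for the full problem, provided
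that its disturbances are admissible. We compare each step of this trajectory
with the truncated solution from which its state was taken. The nonlinear
dynamics then cancel, and the estimate follows from one identity and the
triangle inequality. As a result, the Lipschitz condition on the dynamics can
be dropped for every positive even horizon. It is used only for the degenerate
horizon zero, where an example shows that the theorem fails without it.
\end{abstract}

\section{Introduction}

The states of a dynamical system can be estimated by fitting a model trajectory
to recorded inputs and outputs. Fitting the entire record at once is called
\emph{full information estimation} (FIE), cf.~\cite[Ch.~4]{Rawlings}. For long
records, it is attractive to fit short windows independently and to join the
results. One would then like to know how much cost is lost by doing so.

Schiller, Grüne, and Müller answer this question in \cite[Th.~2]{SGM} by means
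of a \emph{turnpike} property, a notion from optimal control (see,
e.g.,~\cite{FG}). Here it means that the solution on a window is close to the
FIE solution away from the places where the record was cut. Their proof first
bounds the state error of the joined trajectory. It then passes this error
through the dynamics, assumed Lipschitz, to bound the disturbance error, and
finally sums the cost differences. This is the simplest complete proof known to
us. The related estimate for delayed moving horizon estimation in
\cite[Th.~1]{SGM2} also assumes Lipschitz dynamics. An earlier preprint version
\cite[Lem.~2]{SGM0} reads a joint bound on states and disturbances directly
from the turnpike property. Its proof, however, does not account for the
mismatch between neighboring windows, and the published
\cite[Prop.~1]{SGM} is stated for states only.

Such mismatches are familiar in numerical optimal control. They are the
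residuals of the matching conditions in multiple shooting~\cite{BP} and of the
dynamics in overlapping time decomposition~\cite{SFZZ,NSAZ}. In particular,
Shin et al.\ \cite[Eq.~(9c)]{SFZZ} write the residual of the dynamics as the
difference of two window states and use it in a termination criterion.

Our contribution is to show that the same observation proves
\cite[Th.~2]{SGM}. A disturbance of the joined trajectory is a disturbance of
one window plus the mismatch with the next window, and the turnpike property
already bounds both. For horizons $N\geq2$, this removes the perturbation
estimate for the dynamics, together with the hypothesis behind it. We recall
the setting in Sections~\ref{sec:setup} and~\ref{sec:turnpike} and give the
proof, which uses no external result, in Section~\ref{sec:performance}. For
$N=0$ we keep the one-line Lipschitz estimate of~\cite{SGM};
Section~\ref{sec:example} shows that the hypothesis cannot be omitted there.

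\subsubsection*{Notation}
We write $\I_{[a,b]}$ for the integers from $a$ to $b$, $x_{a:b}$ for a sequence
indexed by them, and $|\cdot|$ for the Euclidean norm. The indicator
$\mathbf{1}_{A}$ is $1$ if $A$ holds and $0$ otherwise. The class $\mathcal{L}$
consists of the continuous non-increasing functions
$\R_{\geq0}\to\R_{\geq0}$ with limit zero. We write $\beta\in\mathcal{KL}$ if
each $\beta(r,\cdot)$ lies in $\mathcal{L}$ and each $\beta(\cdot,s)$ is
continuous, strictly increasing, and zero at zero.

\section{Problem Setup}\label{sec:setup}

\subsection{System description}
The setting of \cite[Th.~2]{SGM} is a system with additive disturbances,
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=\fa(x_t,u_t)+w_t,\label{eq:dyn}\\
y_t&=h(x_t,u_t)+v_t,
\end{align}
\end{subequations}
where $\fa$ and $h$ are continuous. The state $x_t$, input $u_t$, disturbance
$w_t$, noise $v_t$, and output $y_t$ lie in given subsets
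$\mathcal{X},\mathcal{U},\mathcal{W},\mathcal{V},\mathcal{Y}$ of Euclidean
spaces. Only $d_t=(u_t,y_t)$ is recorded. By \emph{data} we mean a sequence
$d_{0:T}$ that such a trajectory can produce.

\subsection{Optimal state estimation}
From now on, $x_j$ and $w_j$ are decision variables. We set $z_j=(x_j,w_j)$ for
$j<T$ and $z_T=(x_T,0)$. Given continuous nonnegative costs $l$ and $g$, the FIE
problem $P_T(d_{0:T})$ is to minimize
\begin{equation}\label{eq:cost}
J_T(z_{0:T};d_{0:T})=\sum_{j=0}^{T-1}l(z_j;d_j)+g(x_T;d_T)
\end{equation}
subject to \eqref{eq:dyn} and $w_j\in\mathcal{W}$ for $j\in\I_{[0,T-1]}$, and
to $x_j\in\mathcal{X}$ and $y_j-h(x_j,u_j)\in\mathcal{V}$ for $j\in\I_{[0,T]}$.
As in~\cite{SGM}, we suppose that minimizers exist and that one is fixed for
each horizon and data sequence. We denote it by $z^*_j=(x^*_j,w^*_j)$ and its
cost by $V_T(d_{0:T})$.

For $N\in\I_{[0,T]}$ and $\tau\in\I_{[0,T-N]}$, \emph{window} $\tau$ is the
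interval $\I_{[\tau,\tau+N]}$. The solution of the truncated problem
$P_N(d_{\tau:\tau+N})$, indexed by the original time, is
\[
z^\tau_k=(x^\tau_k,w^\tau_k),\quad k\in\I_{[\tau,\tau+N]}.
\]

\section{Turnpike in optimal state estimation}\label{sec:turnpike}

We first show by an example what happens when windows are joined, and then
state the turnpike property.

\subsection{Motivating example}
Take the unconstrained scalar model of \cite[Sec.~III-A]{SGM}, with
$\fa(x,u)=h(x,u)=x$, $l=w^2+(y-x)^2$, and $g=(y-x)^2$. Let $y_t=t$ and $N=2$.
The window centered at $j$ has optimal states $j-\frac12$, $j$, $j+\frac12$, so
both of its disturbances equal $\frac12$. If we keep only the midpoint of each
window, the resulting trajectory moves from $j$ to $j+1$, which requires the
disturbance $1$. The additional $\frac12$ is exactly the mismatch between the
two values, $j+1$ and $j+\frac12$, that neighboring windows assign to the state
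at time $j+1$.

\subsection{Turnpike property}
Call the left end $\tau$ of a window a \emph{cut} if $\tau>0$, and the right
end $\tau+N$ a cut if $\tau+N<T$. Each cut is allowed to cause an error that
decays with the distance from it.

\begin{ass}[Turnpike]\label{ass:turnpike}
For some $\beta\in\mathcal{KL}$ and $C>0$, the bound
\begin{align}
|z^\tau_k-z^*_k|\leq{}&\mathbf{1}_{\tau>0}\,\beta(C,k-\tau)\nonumber\\
&+\mathbf{1}_{\tau+N<T}\,\beta(C,\tau+N-k)\label{eq:turnpike}
\end{align}
holds for all integers $0\leq\tau\leq k\leq\tau+N\leq T$ and all data
$d_{0:T}$.
\end{ass}

This is \cite[Assumption~2]{SGM}. For $N<T$, the indicators reproduce the three
cases listed there. For $N=T$, the two problems coincide and the left-hand side
is zero. Sufficient conditions in terms of decaying sensitivity are discussed
in \cite[Th.~1, Rem.~1]{SGM}. The performance theorem takes the turnpike
property as a hypothesis, so we do not revisit them.

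\section{Performance of optimal state estimation}\label{sec:performance}

We now define the estimator and prove the performance estimate
(Section~\ref{sec:main}). Two consequences follow in
Section~\ref{sec:implications}.

\subsection{Approximate estimator and performance guarantee}\label{sec:main}
Let $N\in\I_{[0,T]}$ be even. At time $j\in\I_{[0,T]}$, the \emph{approximate
estimator} of~\cite{SGM} uses the window centered at $j$, shifted if necessary
to fit into the record:
\begin{equation}\label{eq:xae}
\tau_j=\min\{\max\{j-N/2,0\},T-N\},\quad \xae_j=x^{\tau_j}_j.
\end{equation}
Its disturbances are those that make it satisfy~\eqref{eq:dyn},
\begin{equation}\label{eq:wae}
\wae_j=\xae_{j+1}-\fa(\xae_j,u_j),\quad j\in\I_{[0,T-1]}.
\end{equation}
We write $\zae_j=(\xae_j,\wae_j)$ for $j<T$ and $\zae_T=(\xae_T,0)$. As
in~\cite{SGM}, the estimator is required to be \emph{admissible}, meaning that
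all $\wae_j$ lie in $\mathcal{W}$. This is automatic when $\mathcal{W}$ is the
whole space. The remaining two hypotheses of \cite[Th.~2]{SGM} are as follows.

\begin{ass}[Lipschitz costs]\label{ass:cost}
There are $L_l,L_g>0$ such that, for every $d\in\mathcal{U}\times\mathcal{Y}$,
the function $l(\cdot;d)$ is $L_l$-Lipschitz on
$\mathcal{X}\times\mathcal{W}$ and $g(\cdot;d)$ is $L_g$-Lipschitz on
$\mathcal{X}$.
\end{ass}

\begin{ass}[Lipschitz dynamics]\label{ass:dyn}
There is $L_f>0$ such that $\fa(\cdot,u)$ is $L_f$-Lipschitz on $\mathcal{X}$
for every $u\in\mathcal{U}$.
\end{ass}

\begin{thm}[Performance]\label{thm:main}
Consider system~\eqref{eq:sys} under Assumptions~\ref{ass:turnpike}
and~\ref{ass:cost}, and define $\sigma\in\mathcal{L}$ by
$\sigma(s)=2\beta(C,\max\{s/2-1,0\})$. Then, with $\kappa=3$,
\begin{equation}\label{eq:performance}
J_T(\zae_{0:T};d_{0:T})\leq V_T(d_{0:T})+(\kappa L_lT+L_g)\,\sigma(N)
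\end{equation}
for all $T$, all even $N\in\I_{[2,T]}$, and all data for which the estimator is
admissible. If Assumption~\ref{ass:dyn} holds as well, the same is true for all
even $N\in\I_{[0,T]}$ with $\kappa=3+L_f$.
\end{thm}

The conclusion of \cite[Th.~2]{SGM} is that, under all three assumptions, the
excess cost is at most $T\sigma_1(N)+\sigma_2(N)$ for some
$\sigma_1,\sigma_2\in\mathcal{L}$. Theorem~\ref{thm:main} gives this with
$\sigma_1=(3+L_f)L_l\sigma$ and $\sigma_2=L_g\sigma$.

\begin{proof}
Put $\varepsilon=\sigma(N)$. By~\eqref{eq:xae}, window $\tau_j$ extends at least
$N/2$ steps from $j$ on each side on which it has a cut. Hence
\eqref{eq:turnpike} gives
\begin{equation}\label{eq:close}
|z^{\tau_j}_k-z^*_k|\leq\varepsilon
\end{equation}
for $k=j$, and also for $k=j+1$ if $N\geq2$ and $j<T$. In particular,
$|\xae_j-x^*_j|\leq\varepsilon$ for all $j\in\I_{[0,T]}$.

Let $N\geq2$ and $j<T$. The estimator and the solution on window $\tau_j$ both
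obey~\eqref{eq:dyn} and have the same state at time $j$. Their disturbances
therefore differ by exactly as much as their next states:
\begin{equation}\label{eq:identity}
\zae_j=z^{\tau_j}_j+\big(0,\ \xae_{j+1}-x^{\tau_j}_{j+1}\big).
\end{equation}
By~\eqref{eq:close}, the first term is within $\varepsilon$ of $z^*_j$, and both
states in the second are within $\varepsilon$ of $x^*_{j+1}$. Thus
$|\zae_j-z^*_j|\leq3\varepsilon$. (If $N=0$, then \eqref{eq:dyn},
\eqref{eq:wae}, and Assumption~\ref{ass:dyn} give
$|\wae_j-w^*_j|\leq(1+L_f)\varepsilon$, so
$|\zae_j-z^*_j|\leq(2+L_f)\varepsilon$.)

By Assumption~\ref{ass:cost}, each of the $T$ stage costs in~\eqref{eq:cost}
exceeds its FIE counterpart by at most $\kappa L_l\varepsilon$, and the terminal
cost by at most $L_g\varepsilon$. Summing proves~\eqref{eq:performance}.
\end{proof}

\begin{rem}[Comparison with the original proof]
The final summation and the estimate for $N=0$ are taken from~\cite{SGM}, and
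treating the three cases of \cite[Prop.~1]{SGM} at once is a matter of
notation. The substantive change is~\eqref{eq:identity}, the analogue of
\cite[Eq.~(9c)]{SFZZ}. The original proof discards the disturbance component of
the turnpike bound and then recovers it by estimating
$\fa(\xae_j,u_j)-\fa(x^*_j,u_j)$. We keep that component, and for $N\geq2$ we
never compare values of $\fa$ at two different states. The resulting error per
stage is $6L_l\beta(C,N/2-1)$, against $2(2+L_f)L_l\beta(C,N/2)$ in the proof
in~\cite{SGM}. The constant $L_f$ disappears at the price of one step of decay,
so neither bound is always the smaller. If $\beta$ decays exponentially, both
have the same rate in $N$.
\end{rem}

\subsection{Implications}\label{sec:implications}
Dividing \eqref{eq:performance} by $T$ yields the averaged estimate of
\cite[Cor.~1]{SGM}, again without Lipschitz dynamics if $N\geq2$.

\begin{cor}[Averaged performance]
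Let Assumptions~\ref{ass:turnpike} and~\ref{ass:cost} hold and let $N\geq2$ be
even. For any infinite data sequence such that the estimator is admissible for
all large $T$,
\begin{align*}
&\limsup_{T\to\infty}\frac1T J_T(\zae_{0:T};d_{0:T})\\
&\qquad\leq\limsup_{T\to\infty}\frac1T V_T(d_{0:T})+3L_l\sigma(N).
\end{align*}
Under Assumption~\ref{ass:dyn}, this also holds for $N=0$, with $3+L_f$ in place
of $3$.
\end{cor}

\begin{rem}[Non-additive disturbances]
Let $N\geq2$ be even, keep Assumptions~\ref{ass:turnpike} and~\ref{ass:cost},
and replace \eqref{eq:dyn} by $x_{t+1}=f(x_t,u_t,w_t)$. Suppose that, for some
$b>0$,
\[
|w-w'|\leq b\,|f(x,u,w)-f(x,u,w')|
\]
for all $x\in\mathcal{X}$, $u\in\mathcal{U}$, and $w,w'\in\mathcal{W}$. Suppose
also that there are $\wae_j\in\mathcal{W}$ with
$\xae_{j+1}=f(\xae_j,u_j,\wae_j)$ for all $j<T$. In place
of~\eqref{eq:identity} we then have
\[
|\wae_j-w^{\tau_j}_j|\leq b\,|\xae_{j+1}-x^{\tau_j}_{j+1}|\leq2b\,\sigma(N),
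\]
so \eqref{eq:performance} holds with $\kappa=1+2b$. General disturbances are
handled in \cite[Rem.~6]{SGM2} by changing the performance criterion. Under the
above conditions, the original cost can be kept.
\end{rem}

\section{Example}\label{sec:example}

The following problem satisfies Assumptions~\ref{ass:turnpike}
and~\ref{ass:cost} but not Assumption~\ref{ass:dyn}, and the performance
estimate fails for $N=0$. Hence the first part of Theorem~\ref{thm:main} has
strictly weaker hypotheses than \cite[Th.~2]{SGM}, and no proof can include
$N=0$ under those hypotheses alone.

Let $\mathcal{X}=[0,1]$, $\mathcal{U}=[0,\infty)$,
$\mathcal{W}=\mathcal{V}=\mathcal{Y}=\R$, and
\begin{align*}
\fa(x,u)&=-ux,& h(x,u)&=x,\\
l(x,w;d)&=x+|w|,& g(x;d)&=(1-x)/2.
\end{align*}
Assumption~\ref{ass:cost} holds with $L_l=\sqrt2$ and $L_g=1/2$.
Assumption~\ref{ass:dyn} fails because $\mathcal{U}$ is unbounded.

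On a horizon $K\geq1$, every feasible trajectory satisfies
$x_K\leq|w_{K-1}|$, so that
\[
J_K\geq\frac12+\frac12\sum_{k=0}^{K-1}(x_k+|w_k|).
\]
The zero trajectory is therefore the unique minimizer, with cost $1/2$. On the
horizon $K=0$, the unique minimizer is $x_0=1$. The left-hand side
of~\eqref{eq:turnpike} thus vanishes unless $N=0<T$. In that case it equals
$1$, and the window has a cut at distance zero. So
Assumption~\ref{ass:turnpike} holds with $\beta(r,s)=re^{-s}$ and $C=1$.

For even $N\geq2$, the estimator equals the FIE solution. For $N=0$ and $T=1$,
it is $\xae_0=\xae_1=1$, $\wae_0=1+u_0$, and
\[
J_1(\zae_{0:1};d_{0:1})-V_1(d_{0:1})=u_0+\tfrac32.
\]
Every $u_0\geq0$ occurs in the data of the zero trajectory, so no finite value
of $\sigma_1(0)+\sigma_2(0)$ bounds the excess cost.

\section{Conclusion}
We obtained the performance theorem of~\cite{SGM} from the
identity~\eqref{eq:identity}, which writes each step of the approximate
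estimator as a step of one window plus a mismatch. For additive disturbances,
an admissible estimator, and even $N\geq2$, the turnpike property and Lipschitz
costs suffice. The Lipschitz condition on the dynamics enters only at $N=0$,
where a window contains no transition.

\end{document}
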